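\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\newcommand{\SPD}{\mathcal S_{++}}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Corr}{\mathcal C^+}
\newcommand{\Hor}{\mathcal H}
\newcommand{\Ver}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\AI}{\mathrm{AI}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Ric}{Ric}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf A Short Proof of Center Dependence for Riemannian Gaussian Distributions on Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

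\begin{abstract}
The quotient-affine Riemannian Gaussian on correlation matrices has a normalizing constant that changes with its center. \citet{you2026} proved this for $3\times3$ matrices at small dispersion by computing the Ricci tensor in coordinates. We give a shorter proof that uses one orthogonal projection and a count of index triples. It requires no Christoffel symbols, no curvature formula for submersions, and no volume comparison theorem. The argument recovers You's scalar-curvature formula and applies unchanged to $p\times p$ matrices, so center dependence holds for every $p\ge3$. The same parametrization gives propriety and finite radial moments through an elementary bound on the matrix exponential, and the exact score equations follow.
\end{abstract}

\section{Introduction}

A correlation matrix records the part of a covariance matrix that survives a change of units in each variable. The manifold $\Corr_p$ of full-rank $p\times p$ correlation matrices is therefore a quotient of the positive definite cone. It inherits a Riemannian metric from the affine-invariant metric of the cone \citep{david2019,thanwerdas2021}. \citet{you2026} used the distance and volume of this quotient-affine metric to define a Gaussian distribution with center $\bar C$, scale $\sigma$, and normalizing constant $Z(\bar C,\sigma)$.

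Inference for this model depends on whether $Z$ varies with $\bar C$. On the cone it does not, and the maximum likelihood center is the Fr\'echet mean \citep{said2017}. The central finding of \citet{you2026} is that correlation matrices behave differently. For $p=3$, the scalar curvature at a matrix with a single nonzero correlation $r$ is $-\frac34(1-r^2)$, and $Z$ is center-dependent for all sufficiently small $\sigma$. The exact score equations then contain a term that Fr\'echet estimation omits. The case $p>3$ was left open there.

Two routes to this curvature are available in earlier work. You solves a linear system for horizontal lifts and expands six metric entries to second order, with coefficients rational in $r$. A parity argument, the Christoffel symbols, and their derivatives then give the Ricci tensor. Passing from curvature to $Z$ uses a tail bound obtained from completeness, the curvature formula of \citet{oneill1966}, and Bishop--Gromov comparison. Alternatively, one could specialize the general sectional-curvature formula of \citet{thanwerdas2021,thanwerdas2022}. That formula rests on the curvature of the cone, O'Neill's equations, and derivatives of lifted vector fields involving the inverse of $I+C\circ C^{-1}$, where $\circ$ is the entrywise product.

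We compute the volume element directly and read off the curvature afterward. Once the center is whitened, the horizontal space consists of the symmetric matrices with zero diagonal, whatever the value of $r$. The correlation then enters through a single vertical vector, and Pythagoras' theorem gives its effect on volume. The choice of centers and the comparison at small dispersion are You's. The parametrization is the exponential map of \citet[Theorem~4]{thanwerdas2021}, although we prove the properties that we need. Removing scale directions by projection goes back, in statistical form, to \citet{jennrich1970}, as explained by \citet{kuketayev2026}. Our contribution is the short volume calculation and its consequence for all $p\ge3$. No result of \citet{you2026} is assumed.

Section~\ref{sec:geometry} introduces the parametrization. Section~\ref{sec:model} treats propriety and center dependence, and Section~\ref{sec:likelihood} gives the score equations. Section~\ref{sec:discussion} discusses the scope of the argument. Complete proofs appear in the Supplementary Materials below.

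\section{Quotient-affine geometry in whitened coordinates}\label{sec:geometry}

Throughout, $p\ge2$ and $d=p(p-1)/2$. We write $\Sym^p$ for the symmetric matrices and $\SPD^p$ for the positive definite ones. Matrices carry the Frobenius inner product $\langle U,V\rangle=\tr(U^TV)$ and its norm $\|\cdot\|$. We set $\sym U=(U+U^T)/2$ and $[U,V]=UV-VU$, and we denote the matrix units by $E_{ij}$.

\subsection{The cone and its quotient}

If $\Sigma=FF^T\in\SPD^p$, the affine-invariant length of a tangent vector $U$ at $\Sigma$ is $\|F^{-1}UF^{-T}\|$. The map $X\mapsto Fe^XF^T$ is a diffeomorphism from $\Sym^p$ onto $\SPD^p$. The squared distance is jointly smooth, and for $\Lambda=Fe^XF^T$,
\begin{equation}\label{eq:cone}
d_{\AI}(\Sigma,\Lambda)=\|X\|,
\qquad
-\tfrac12\nabla_\Sigma\, d_{\AI}(\Sigma,\Lambda)^2=\Log^{\AI}_\Sigma\Lambda=FXF^T.
\end{equation}
These facts are standard \citep[Chapter~6]{bhatia2007}.

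Let $\cor:\SPD^p\to\Corr_p$ send a covariance matrix to its correlation matrix. The fiber over $C$ consists of the matrices $DCD$ with $D$ positive diagonal. Its tangent space at $\Sigma$ is the vertical space $\{A\Sigma+\Sigma A:A\text{ diagonal}\}$. The quotient-affine metric is defined by making $\cor$ a Riemannian submersion. Thus the length $|d\cor_\Sigma(U)|$ is the distance from $U$ to the vertical space, and the Riemannian distance $\rho$ satisfies
\begin{equation}\label{eq:rho}
\rho(\cor\Sigma,C)=\inf\{d_{\AI}(\Sigma,\Lambda):\cor\Lambda=C\}
\end{equation}
\citep{david2019,thanwerdas2021}. We write $\vol$ for the Riemannian volume on $\Corr_p$.

\subsection{Horizontal parametrization and volume density}

Fix a center $\bar C=LL^T$. For $X,Y\in\Sym^p$, define
\[
\Ver_X=\{\sym(e^{-X/2}L^{-1}AL\,e^{X/2}):A\text{ diagonal}\},
\qquad
S_XY=\int_{-1/2}^{1/2}e^{tX}Ye^{-tX}\,dt.
\]
The space $\Ver_0$ is the vertical space at $\bar C$ after whitening by $L$. Its orthogonal complement $\Hor$ in $\Sym^p$ has dimension $d$. Let
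\[
\Phi:\Hor\to\Corr_p,\qquad \Phi(X)=\cor(Le^XL^T),
\]
and let $J(X)$ be the absolute Jacobian of $\Phi$ with respect to Lebesgue measure on $\Hor$ and $\vol$.

\begin{lemma}[Horizontal parametrization]\label{lem:param}
For $X,Y\in\Hor$,
\begin{equation}\label{eq:metric}
|d\Phi_X(Y)|=\dist(S_XY,\Ver_X),
\qquad
J(X)\le e^{d\|X\|}.
\end{equation}
On some ball $\|X\|<\varepsilon$, the map $\Phi$ gives normal coordinates at $\bar C$. For every Borel function $f\ge0$,
\begin{equation}\label{eq:sandwich}
\int_{\|X\|<\varepsilon}f(\|X\|)J(X)\,dX
\le\int_{\Corr_p}f\{\rho(\bar C,C)\}\,d\vol(C)
\le\int_{\Hor}f(\|X\|)J(X)\,dX.
\end{equation}
\end{lemma}

The lemma places every radial integral between two Euclidean integrals. It does not require $\Phi$ to be globally injective.

\section{The Riemannian Gaussian and its normalizing constant}\label{sec:model}

\subsection{Model definition and propriety}

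The distribution of \citet{you2026} has density $\exp\{-\rho(\bar C,C)^2/(2\sigma^2)\}/Z(\bar C,\sigma)$ with respect to $\vol$, where
\[
Z(\bar C,\sigma)=\int_{\Corr_p}e^{-\rho(\bar C,C)^2/(2\sigma^2)}\,d\vol(C).
\]
We write $\E_{\bar C,\sigma}$ for its expectation. Lemma~\ref{lem:param} immediately gives, for all $k\ge0$ and $\sigma>0$,
\begin{equation}\label{eq:moments}
\int_{\Corr_p}\rho(\bar C,C)^k e^{-\rho(\bar C,C)^2/(2\sigma^2)}\,d\vol(C)
\le\int_{\mathbb R^d}\|x\|^k e^{-\|x\|^2/(2\sigma^2)+d\|x\|}\,dx<\infty.
\end{equation}
The distribution is therefore proper and has all radial moments. Taking $f$ to be an indicator likewise bounds the volume of every ball of radius $R$ by $\omega_dR^de^{dR}$, where $\omega_d$ is the volume of the Euclidean unit ball.

\subsection{Center dependence in dimension three and above}

For $|r|<1$, let $C(r)=I+r(E_{12}+E_{21})$. The main result evaluates the curvature and the normalizing constant along this curve.

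\begin{theorem}[Center dependence]\label{thm:main}
For every $p\ge2$ and $|r|<1$,
\begin{equation}\label{eq:scal}
\Scal\{C(r)\}=-\frac{p-2}{8}\{p(p-1)-6r^2\}.
\end{equation}
With $p$ and $r$ fixed and $\sigma\downarrow0$,
\begin{equation}\label{eq:Z}
Z\{C(r),\sigma\}=(2\pi\sigma^2)^{d/2}
\left[1+\frac{p-2}{48}\{p(p-1)-6r^2\}\,\sigma^2+O(\sigma^4)\right].
\end{equation}
In particular, if $p\ge3$ and $r\ne0$, then $Z\{C(r),\sigma\}<Z(I,\sigma)$ for all sufficiently small $\sigma>0$.
\end{theorem}

For $p=3$ and $r=a/\sqrt{1+a^2}$, the curvature equals $-3/\{4(1+a^2)\}$, so the theorem contains You's result in full. For $p=2$ the correction vanishes, as it must on a line.

\section{Consequences for likelihood-based inference}\label{sec:likelihood}

Independent observations $C_1,\ldots,C_n$ have log-likelihood
\[
\ell(\bar C,\sigma)=-\frac1{2\sigma^2}\sum_{i=1}^n\rho(\bar C,C_i)^2-n\log Z(\bar C,\sigma).
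\]
Call $\Lambda$ a nearest representative of $C$ if it attains the infimum in \eqref{eq:rho} with $\Sigma=\bar C$. When there is exactly one, the quotient logarithm is defined by $\Log_{\bar C}C=d\cor_{\bar C}(\Log^{\AI}_{\bar C}\Lambda)$. The following equations are due to \citet[Theorem~1]{you2026}.

\begin{theorem}[Score equations]\label{thm:score}
For every $\bar C$, the logarithm $\Log_{\bar C}C$ is defined for almost every $C$. The function $Z(\cdot,\sigma)$ is differentiable, with
\begin{equation}\label{eq:gradZ}
\sigma^2\nabla_{\bar C}\log Z(\bar C,\sigma)=\E_{\bar C,\sigma}\Log_{\bar C}C.
\end{equation}
Whenever all $\Log_{\bar C}C_i$ are defined,
\begin{align*}
\nabla_{\bar C}\ell&=\sigma^{-2}\Bigl\{\sum_{i}\Log_{\bar C}C_i-n\,\E_{\bar C,\sigma}\Log_{\bar C}C\Bigr\},\\
\partial_\sigma\ell&=\sigma^{-3}\Bigl\{\sum_{i}\rho(\bar C,C_i)^2-n\,\E_{\bar C,\sigma}\,\rho(\bar C,C)^2\Bigr\}.
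\end{align*}
At any interior maximizer of $\ell$, these logarithms are defined and both scores vanish.
\end{theorem}

You observed that a nonzero gradient in \eqref{eq:gradZ} separates the model center from the population Fr\'echet mean. Theorem~\ref{thm:main} shows that this separation occurs whenever $p\ge3$.

\begin{corollary}[Occurrence of Fr\'echet drift]\label{cor:drift}
Let $p\ge3$. For every $\sigma>0$, with at most finitely many exceptions in each bounded interval, $Z(\cdot,\sigma)$ is nonconstant. For each such $\sigma$, some center $\bar C$ is not a stationary point of its own Fr\'echet objective $B\mapsto\E_{\bar C,\sigma}\,\rho(B,C)^2$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The distance formula in \eqref{eq:metric} supplies both estimates needed for $Z$. Discarding the projection controls the tails, and expanding it at the origin gives the dependence on the center. The two quadratic terms in that expansion, displayed in \eqref{eq:expansion} below, correspond to the ambient and vertical terms of \citet{oneill1966}. Here both come from the exponential series. The count also explains the threshold $p=3$, since each variable outside the correlated pair lowers the coefficient of $\sigma^2$ by $r^2/8$.

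We do not determine whether the exceptional scales in Corollary~\ref{cor:drift} exist, or how large the drift is at moderate dispersion. The consistency and sampling results of \citet{you2026} are separate applications of standard theory and are not revisited.

\clearpage
\begin{center}
{\LARGE\bfseries Supplementary Materials}
\end{center}

\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

The first two subsections form the entire proof of center dependence. The last two concern its consequences for inference.

\subsection{Proof of Lemma~\ref{lem:param}}

We differentiate $\Phi$ and then show that it reaches each point with a vector of the correct length.

Put $F=Le^{X/2}$ and $\Sigma=FF^T=Le^XL^T$. The isometry $U\mapsto F^{-1}UF^{-T}$ sends $A\Sigma+\Sigma A$ to $2\sym(F^{-1}AF)$, so it maps the vertical space onto $\Ver_X$. The derivative of $e^X$ in direction $Y$ is $\int_0^1e^{sX}Ye^{(1-s)X}ds$, so the same isometry sends the derivative of $Le^XL^T$ to $S_XY$. This proves the identity in \eqref{eq:metric}. Since $\|e^{tX}Ye^{-tX}\|\le e^{\|X\|}\|Y\|$ for $|t|\le1/2$, each of the $d$ singular values of $d\Phi_X$ is at most $e^{\|X\|}$. The bound on $J$ follows.

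Given $C$, choose $X$ of least norm in the nonempty closed set $\{X\in\Sym^p:\cor(Le^XL^T)=C\}$, and put $\Lambda=Le^XL^T$. By \eqref{eq:cone} and \eqref{eq:rho}, we have $\|X\|=\rho(\bar C,C)$, and no point of the fiber over $\bar C$ is closer to $\Lambda$ than $\bar C$. The gradient $-2LXL^T$ of $d_{\AI}(\cdot,\Lambda)^2$ at $\bar C$ is therefore orthogonal to that fiber. This means that $X\in\Hor$, and hence
\begin{equation}\label{eq:min}
\rho(\bar C,C)=\min\{\|X\|:X\in\Hor,\ \Phi(X)=C\}.
\end{equation}

By \eqref{eq:metric}, $d\Phi_0$ is an isometry, so $\Phi$ is a diffeomorphism from some ball $\|X\|<\varepsilon$ onto its image. On this ball, injectivity and \eqref{eq:min} give $\rho\{\bar C,\Phi(X)\}=\|X\|$. The path $\Phi(tX)$, $0\le t\le1$, has speed at most $\|X\|$ because $S_{tX}X=X$. It is thus a minimizing geodesic of constant speed, and the coordinates are normal.

Changing variables on this ball gives the lower bound in \eqref{eq:sandwich}. For the upper bound, use change of variables with multiplicity,
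\[
\int_{\Hor}f(\|X\|)J(X)\,dX=\int_{\Corr_p}\sum_{X\in\Phi^{-1}(C)}f(\|X\|)\,d\vol(C).
\]
By \eqref{eq:min}, one term of the sum equals $f\{\rho(\bar C,C)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Both formulas follow from the trace of the quadratic term of $J$. We find that term by projection and its trace by counting.

\emph{Whitening.} Write $r=\sin2\theta$ with $|\theta|<\pi/4$. Then $C(r)=LL^T$ for
\[
L=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}\oplus I_{p-2}.
\]
The diagonal matrices have the orthonormal basis $A_1=(E_{11}-E_{22})/\sqrt2$, $A_2=(E_{11}+E_{22})/\sqrt2$, and $A_j=E_{jj}$ for $j\ge3$. The matrices $A_2,\ldots,A_p$ commute with $L$, and a $2\times2$ multiplication gives
\[
L^{-1}A_1L=\frac{A_1+rK}{\cos2\theta},
\qquad K=\frac{E_{12}-E_{21}}{\sqrt2}.
\]
Now $e^{-X/2}Ue^{X/2}=U-\frac12[X,U]+O(\|X\|^2)$. For symmetric $X$, the commutator $[X,A_j]$ is skew-symmetric and $[X,K]$ is symmetric. Taking symmetric parts shows that $\Ver_X$ is spanned by
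\[
v_1=A_1-\frac r2[X,K]+O(\|X\|^2),
\qquad
v_j=A_j+O(\|X\|^2)\quad(j\ge2).
\]
In particular, $\Ver_0$ is the space of diagonal matrices. Thus $\Hor$ has the orthonormal basis $\mathcal B$ formed by the $d$ matrices $Y_{ij}=Y_{ji}=(E_{ij}+E_{ji})/\sqrt2$, $i\ne j$.

\emph{Projection.} Let $Y\in\Hor$ be a unit vector. Integrating the exponential series gives
\[
S_XY=Y+\tfrac1{24}[X,[X,Y]]+O(\|X\|^3).
\]
The operator $[X,\cdot\,]$ is self-adjoint, and $Y$ is orthogonal to every $A_j$. The inner products $b_j=\langle S_XY,v_j\rangle$ therefore satisfy
\[
b_1=-\frac r2\langle[X,Y],K\rangle+O(\|X\|^2),
\qquad b_j=O(\|X\|^2)\quad(j\ge2).
\]
The Gram matrix of the $v_j$ is $G=I+O(\|X\|)$. By \eqref{eq:metric} and Pythagoras' theorem,
\begin{align}
|d\Phi_X(Y)|^2&=\|S_XY\|^2-b^TG^{-1}b\notag\\
&=1+\frac1{12}\|[X,Y]\|^2-\frac{r^2}4\langle[X,Y],K\rangle^2+O(\|X\|^3),\label{eq:expansion}
\end{align}
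uniformly in $Y$. Since $\sqrt{\det(I+M)}=1+\frac12\tr M+O(\|M\|^2)$, we obtain $J(X)=1+Q(X)+O(\|X\|^3)$ with
\[
Q(X)=\sum_{Y\in\mathcal B}\left\{\frac1{24}\|[X,Y]\|^2-\frac{r^2}8\langle[X,Y],K\rangle^2\right\}.
\]

\emph{Counting.} Two elements of $\mathcal B$ commute unless they share exactly one index. The noncommuting ordered pairs correspond to the $p(p-1)(p-2)$ ordered triples of distinct indices, with
\[
[Y_{ik},Y_{kj}]=\tfrac12(E_{ij}-E_{ji}).
\]
Each such commutator has squared norm $1/2$. It equals $\pm K/\sqrt2$ for the $2(p-2)$ triples with $\{i,j\}=\{1,2\}$, and it is orthogonal to $K$ otherwise. Hence
\begin{equation}\label{eq:trace}
\tr Q=\sum_{X\in\mathcal B}Q(X)=\frac{p(p-1)(p-2)}{48}-\frac{(p-2)r^2}{8}.
\end{equation}
On any Riemannian manifold, the volume density in normal coordinates is $1-\frac16\Ric(X,X)+O(\|X\|^3)$; see, for example, \citet{gray1974}. Thus $\Scal=-6\tr Q$, which is \eqref{eq:scal}.

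\emph{Integration.} The function $J$ is smooth near zero. Let $Q_3$ be the cubic term of its Taylor series. Taylor's theorem near zero and the bound in \eqref{eq:metric} elsewhere show that both $J$ and $J\mathbf 1_{\{\|X\|<\varepsilon\}}$ differ from $1+Q+Q_3$ by at most $c\|X\|^4e^{d\|X\|}$ on all of $\Hor$, for some constant $c$. Take $f(t)=e^{-t^2/(2\sigma^2)}$ with $\sigma\le1$, and let $W$ be standard normal on $\Hor$. Since $\E\{\|W\|^4e^{d\|W\|}\}<\infty$, both outer integrals in \eqref{eq:sandwich} equal
\[
(2\pi\sigma^2)^{d/2}\{1+\sigma^2\,\E Q(W)+\sigma^3\,\E Q_3(W)+O(\sigma^4)\}.
\]
Here $\E Q(W)=\tr Q$, and $\E Q_3(W)=0$ by symmetry. Equation \eqref{eq:trace} gives \eqref{eq:Z}. Finally,
\[
\frac{Z\{C(r),\sigma\}}{Z(I,\sigma)}=1-\frac{p-2}{8}\,r^2\sigma^2+O(\sigma^4),
\]
which is less than one for small $\sigma$ when $p\ge3$ and $r\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:score}}

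We differentiate under the integral as \citet{you2026} does, with Lemma~\ref{lem:param} providing integrability. Two standard results of analysis handle the distance function. Rademacher's theorem states that a locally Lipschitz function is differentiable almost everywhere. Danskin's theorem concerns $\min_y h(x,y)$ over a compact set, with $h$ and $\nabla_xh$ jointly continuous. If the minimizer $y_0$ at $x_0$ is unique, the minimum is differentiable at $x_0$ with gradient $\nabla_xh(x_0,y_0)$ \citep[Section~4.3]{bonnans2000}.

For $\Sigma$ within distance one of $\bar C$, the infimum in \eqref{eq:rho} can be restricted to the compact part of the fiber where $d_{\AI}(\bar C,\Lambda)\le\rho(\bar C,C)+2$. If the nearest representative $\Lambda$ is unique, Danskin's theorem gives the gradient $-2\Log^{\AI}_{\bar C}\Lambda$ at $\Sigma=\bar C$. Projecting by the Riemannian submersion yields
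\begin{equation}\label{eq:gradrho}
\nabla_{\bar C}\,\rho(\bar C,C)^2=-2\Log_{\bar C}C.
\end{equation}

Nearest representatives exist by \eqref{eq:min}. Suppose that $\rho(\cdot,\bar C)^2$ is differentiable at $C$, as it is almost everywhere, and let $DCD$ be a nearest representative. The function
\[
\Sigma\mapsto d_{\AI}(\Sigma,D^{-1}\bar CD^{-1})^2-\rho(\cor\Sigma,\bar C)^2
\]
is nonnegative and vanishes at $C$, so its gradient there is zero. This determines $\Log^{\AI}_C(D^{-1}\bar CD^{-1})$, hence $D^{-1}\bar CD^{-1}$, whose diagonal determines $D$. Thus \eqref{eq:gradrho} holds for almost every $C$.

Write $t=\rho(\bar C,C)$. By the triangle inequality and the mean value theorem, difference quotients of the Gaussian kernel between $\bar C$ and centers within distance one are bounded by $\sigma^{-2}(t+1)\exp\{-(t-1)_+^2/(2\sigma^2)\}$. This is integrable by Lemma~\ref{lem:param}. Dominated convergence and \eqref{eq:gradrho} prove differentiability and \eqref{eq:gradZ}. Similarly, \eqref{eq:moments} justifies $\partial_\sigma\log Z=\sigma^{-3}\E_{\bar C,\sigma}\,\rho(\bar C,C)^2$. Substitution in $\ell$ gives both scores.

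Finally, let $(\bar C,\sigma)$ be an interior maximizer, and choose any nearest representatives $\Lambda_i$ of the observations. The differentiable function
\[
\Sigma\mapsto-\frac1{2\sigma^2}\sum_i d_{\AI}(\Sigma,\Lambda_i)^2-n\log Z(\cor\Sigma,\sigma)
\]
is at most $\ell(\cor\Sigma,\sigma)$, with equality at $\bar C$. It therefore has a local maximum there. Its gradient vanishes, so $\sum_i\Log^{\AI}_{\bar C}\Lambda_i$ does not depend on the choices. Varying one choice at a time shows that each $\Lambda_i$ is unique; \citet{le2014} prove an analogous fact for Fr\'echet means. The score formulas thus apply at the maximizer, where they must vanish. \qed

\subsection{Proof of Corollary~\ref{cor:drift}}

Analyticity extends the conclusion of Theorem~\ref{thm:main} beyond small dispersion.

As a function of $\beta=1/(2\sigma^2)$, each $Z(\bar C,\sigma)$ is a Laplace transform that converges for all $\beta>0$. Hence $Z(I,\sigma)-Z\{C(1/2),\sigma\}$ is real analytic in $\sigma>0$. It is positive for small $\sigma$, so it has finitely many zeros in each bounded interval. At any other $\sigma$, the mean value theorem gives a center $\bar C=C(s)$ with $0<s<1/2$ and $\nabla_{\bar C}\log Z\ne0$. Difference quotients of $\rho(\cdot,C)^2$ near $\bar C$ are bounded by $2\rho(\bar C,C)+1$, which has finite expectation. By dominated convergence, \eqref{eq:gradrho}, and \eqref{eq:gradZ}, the Fr\'echet objective has gradient $-2\sigma^2\nabla_{\bar C}\log Z\ne0$ at $\bar C$. \qed

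\end{document}
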